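\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\F}{\mathcal F}
\newcommand{\B}{\mathcal B}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\spark}{spark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}
\newcommand{\hr}{\par\noindent\rule{\textwidth}{0.4pt}\par\noindent}

\begin{document}
\title{A Meet-in-the-Middle Matching Pursuit Algorithm\\ for Compressive Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Quasi-orthogonal matching pursuit selects the best $k$-tuple among $n$ columns by an exhaustive search of size $n^k$. We show that the exponent can essentially be halved, for every matrix, if more than $k$ columns may be selected. For fixed $k$ and $\epsilon>0$, our randomized algorithm selects at most $L=L(k,\epsilon)$ columns, and its residual is at most $1+\epsilon$ times that of the best $k$-tuple. It takes $O(mn\log n+n^{\lceil k/2\rceil+\epsilon})$ arithmetic operations on an $m\times n$ matrix, times a factor linear in the precision of the data. The number $L$ does not depend on $m$, $n$, the precision, the coherence or any condition number. Consequently, $k$-sparse signals with arbitrary real amplitudes are recovered exactly in this time whenever any $L+k$ columns are linearly independent. If the exponent is relaxed to $(1+\epsilon)\lceil k/2\rceil$, then $L=k^{O(\log k)}$ for fixed $\epsilon$, and $k$ may grow up to $\exp(c\sqrt{\log n})$ with $c=c(\epsilon)>0$. We also give support recovery and prediction bounds in the noisy setting.
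\end{abstract}

\section{Introduction}
Let $\Phi=[\phi_1,\dots,\phi_n]\in\R^{m\times n}$ be a sensing matrix, let $b\in\R^m$ be a measurement vector, and let $2\le k\le n$. We study the sparse approximation problem
\begin{equation}\label{CS}
\OPT=\min\{\|b-\Phi x\|:\ \|x\|_0\le k\}.
\end{equation}
Here $\|\cdot\|$ is the Euclidean norm and $\|x\|_0$ counts nonzero entries. We write $\Phi_T$ for the columns indexed by $T$, and $P_T$ for the orthogonal projection onto their span.

The \emph{spark} of $\Phi$ is the least number of linearly dependent columns, or $\infty$ if the columns are independent. Every $k$-sparse $x$ is determined by $\Phi x$ exactly when $\spark(\Phi)>2k$ \cite{DE}. The usual guarantees for orthogonal matching pursuit (OMP) and $\ell_1$ minimization ask for much more, such as small mutual coherence or a restricted isometry property. A matrix of large spark may have columns that are as close to dependent as one likes.

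Lai and Shen \cite{LS} strengthened OMP by selecting, in each iteration, the pair of columns that best fits the residual. They called this quasi-orthogonal matching pursuit (QOMP). They also proposed selecting the best $k$-tuple, and identified its cost as the obstacle. Indeed, one such selection is the problem (\ref{CS}) for the current residual, and exhaustive search examines $\binom nk$ tuples.

For general matrices, the known improvements on this search are small. Har-Peled, Indyk and Mahabadi \cite{HIM} approximate (\ref{CS}) within $1+\epsilon$ by about $n^{k-1}$ nearest neighbor queries, after preprocessing. Cardinal and Ooms \cite{CO} reach the exponent $k-1$ without preprocessing when $m$ is constant. Kelner, Koehler, Meka and Rohatgi \cite{KKMR} obtain an exponent slightly below $k$ for prediction with Gaussian rows of arbitrary covariance. Gupte and Vaikuntanathan \cite{GV} ask whether time $n^{(1-c)k}$ is possible for some $c>0$. They give conditional negative answers when the output must be $k$-sparse.

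It is therefore natural to let the algorithm select extra columns, as QOMP itself does. Polynomial time algorithms of this kind need a number of columns that grows with a condition number \cite{Nat,AS}, and there is evidence that this is unavoidable \cite{FKT,LMW}. Without conditioning assumptions, one can group the columns into blocks of size $L/k$ and try all choices of $k$ blocks. This selects $L$ columns after about $(nk/L)^k$ trials, which leaves the exponent unchanged when $L=n^{o(1)}$.

If the amplitudes lie in a small known set, the meet-in-the-middle method \cite{HS} does reduce the exponent to $\lceil k/2\rceil$; see Price, Silwal and Zhou \cite{PSZ}. One lists the possible halves of $\Phi x$ and looks for a collision. With unknown real amplitudes, each half is a subspace. Discretizing it costs a power of the condition number and of the inverse accuracy.

In this paper we give a meet-in-the-middle method for real amplitudes. Let $0<\epsilon,\eta\le1$ and put
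\[
\Lambda=k^{\,\epsilon^{-1}\log(k/\epsilon)} .
\]
Our main result, Theorems \ref{main} and \ref{time}, is the following.
\begin{quote}\em
Let $\Phi$ and $b$ be arbitrary, and let $\Delta$ be a precision bound as in {\rm(A)} below. With probability at least $0.9$, Algorithm 1 finds a set $T$ with
\[
|T|\le L=\Lambda^{O(1)}\log(2/\eta),\qquad \|b-P_Tb\|^2\le(1+\eta)\,\OPT^2 .
\]
The number of operations is at most
\begin{equation}\label{cost}
\Big(\Lambda^{O(1)}mn\log n+\Lambda^{O(k/\epsilon)}\,n^{(1+\epsilon)\lceil k/2\rceil}\log\Delta\Big)\log^{O(1)}(2/\eta).
\end{equation}
\end{quote}
The implied constants are absolute. An operation is an exact arithmetic operation, a square root, a comparison, or a uniform or Gaussian random draw. The exponent is below $k-1$ once $k\ge4$ and $\epsilon$ is small. To our knowledge, no algorithm with exponent $(1-c)k$ was known for general matrices, even when $\OPT=0$ and $n^{o(1)}$ columns are allowed.

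The precision bound is an input. We assume throughout that it satisfies the following condition.
\begin{quote}
(A) $\Delta\ge2$, and the vectors $b,\phi_1,\dots,\phi_n$ have norm at most $\Delta$. The distance from any of them to the span of at most $L+k$ columns is either $0$ or at least $1/\Delta$.
\end{quote}
Every input has such a $\Delta$. For integer entries of absolute value at most $2^\beta$, with $\beta\ge1$, one may take $\Delta=(2^\beta\sqrt m)^{L+k}$, because a squared distance is a ratio of integer Gram determinants. Thus (\ref{cost}) is linear in the bit length $\beta$.

The idea is as follows. After $b$ is projected out, the two halves of a good $k$-tuple span subspaces that nearly intersect. To find them, we shrink the directions that are common to many subspaces, until the family of subspaces is well spread. If the near intersection has shrunk to the level of the noise, then a few sampled columns can replace one of the halves, and we are done. Otherwise we hash the subspaces into much smaller families, keeping the two halves together, and start again in each family. The main difficulty is to hash a whole subspace without copying it into too many families.

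Some ingredients are borrowed. The rescaling is a regularized subspace version of Tyler's iteration \cite{Tyler} and Forster's transform \cite{Forster}. The sampling argument is in the style of ridge leverage sampling \cite{AM}. The hashing uses barycentric spanners \cite{AK} and random hyperplanes \cite{Charikar}. The idea of removing dense clusters before applying a random hash comes from data-dependent hashing \cite{AR}.

We use the following parameters. Let $q=\lceil k/2\rceil$ and $\delta=\epsilon/4$, and let $\ell$ be the least integer with $(1+\delta)^\ell\ge2q/\delta$. Put
\begin{gather*}
t_i=\tfrac1{20}(4q)^{i-\ell}\quad(0\le i\le\ell),\qquad
\theta=t_0\,(20q/\delta)^{-2/\delta},\qquad \lambda=\frac2{\theta t_0^2},\\
s=\lceil40q\lambda^2\rceil,\qquad L_0=(s+1)q,\qquad d=\lceil200L_0\log n\rceil,\qquad D=17/\theta,\\
N=25\big(1+\lceil D^2\log(D^2/\eta)\rceil\big),\qquad L=NL_0,\qquad \tau=\frac{\theta\sqrt\eta}{20\sqrt k\,\Delta^3}.
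\end{gather*}
Since $\ell=O(\delta^{-1}\log(q/\delta))$, the numbers $1/\theta$, $\lambda$, $L_0$ and $D$ are all $\Lambda^{O(1)}$. Note that $L$ does not depend on $\Delta$.

\hr\textbf{Algorithm 1:} Meet-in-the-Middle QOMP
\hr\textbf{Input:} $\Phi$, $b$, $k$, $\epsilon$, $\eta$, $\Delta$.\\
\textbf{Initialization:} $T=\emptyset$, $r=b$.\\
\textbf{Repeat} $N$ times, stopping if $r=0$:
\begin{enumerate}
\item Put $a=\Phi^\top r/\|r\|$ and $\Psi=(I-P_T)\Phi-ra^\top/\|r\|$.
\item Put $A=G\Psi$, where $G\in\R^{d\times m}$ has independent $\mathcal N(0,1/d)$ entries. Skip this iteration if a column of $A$ is longer than $2\Delta$.
\item Run Algorithm 2 on the family of all $q$-subsets of $\{1,\dots,n\}$.
\item Among the sets $V$ that it lists, choose one minimizing
\[\min\{\|Au\|:\ \supp u\subset V,\ a^\top u=1\},\]
where an empty minimum is $\infty$.
\item Put $T=T\cup V$ and $r=b-P_Tb$.
\end{enumerate}
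\textbf{Output:} $T$, and $\hat x$ with $\hat x_T=\Phi_T^\dagger b$ and $\hat x_{T^c}=0$.
\hr

For a $q$-set $U$ and a positive definite $d\times d$ matrix $\Sigma$, define
\[
\Pi_U(\Sigma)=A_U\big(A_U^\top\Sigma^{-1}A_U+\tau^2I\big)^{-1}A_U^\top .
\]

\hr\textbf{Algorithm 2:} Split$(\F)$
\hr\textbf{Input:} the matrix $A$ and a nonempty family $\F$ of $q$-sets.
\begin{enumerate}
\item \emph{Rescale.} Start from $\Sigma=I$. Compute
$\Sigma'=I+\frac{\lambda}{|\F|}\sum_{U\in\F}\Pi_U(\Sigma)$.
While $\det\Sigma'>2\det\Sigma$, replace $\Sigma$ by $\Sigma'$ and recompute $\Sigma'$. Then choose a square matrix $C$ with $C^\top C=\Sigma^{-1}$.
\item \emph{Sample.} Let $J$ be the union of $s$ independent uniform members of $\F$. List the set $U\cup J$ for every $U\in\F$.
\item \emph{Discretize.} Write the ellipsoid
\[E_U=\{CA_Uc:\ \|CA_Uc\|^2+\tau^2\|c\|^2\le1\}\]
as a linear image of the unit ball of $\R^q$. Map the points of $(\theta/\sqrt q)\mathbb Z^q$ in that ball to $E_U$. Let $Y_U$ consist of the images of norm at least $1/3$.
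\item \emph{Recurse.} Apply the hashing procedure of Lemma \ref{hash} to $(Y_U)_{U\in\F}$ three times independently. Call Split$(\B)$ for every nonempty bucket $\B$ returned.
\end{enumerate}
\hr

Every listed set has at most $L_0$ elements, so $|T|\le L$ always holds.

Section 2 proves the convergence of Algorithm 1 and derives signal recovery in the noiseless and noisy settings. Section 3 bounds the computational complexity, and Section 4 discusses what remains open. The hashing procedure is described and analyzed in Appendix A.

\section{Theoretical Analysis of Convergence}
\subsection{Splitting a Sparse Vector}
We first state the hashing lemma. Put $\nu=\theta^{-2q}$.

\begin{lemma}\label{hash}
Let $|\F|=M$. For each $U\in\F$, let $Y_U\subset\R^d$ be a set of at most $\nu$ vectors, with norms in $[1/3,1]$, that spans a space of dimension at most $q$. Suppose that
\begin{equation}\label{spread}
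\#\{U:\ |\langle v,z\rangle|\ge t_0\text{ for some }v\in Y_U\}\le\theta M\qquad\text{whenever }\|z\|\le1 .
\end{equation}
There is a randomized procedure that uses $\theta^{-O(q/\delta)}dM$ operations and returns subfamilies $\B\subset\F$, called buckets, with these properties.
\begin{enumerate}
\item[(a)] Always $\sum_\B(|\B|/M)^{1+3\delta}\le1/6$.
\item[(b)] Fix $w_1\in Y_{U_1}$ and $w_2\in Y_{U_2}$ with $\|w_1-w_2\|\le3\theta$. With probability at least $1/2$, some bucket contains both $U_1$ and $U_2$.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix A. \end{proof}

The next lemma shows that rescaling produces (\ref{spread}). It also shows that the sampled columns can imitate whatever shrinking was needed.

\begin{lemma}\label{scale}
Suppose that the columns of $A$ have norm at most $2\Delta$. Step 1 of Algorithm 2 makes at most $d\log_2(1+4\lambda q\Delta^2/\tau^2)$ replacements, and the following hold.
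\begin{enumerate}
\item[(a)] $\|Cv\|\le\|v\|$ for all $v$.
\item[(b)] The sets $Y_U$ satisfy the hypotheses of Lemma \ref{hash}. Every point of $E_U$ of norm at least $1/3+\theta$ is within $\theta$ of $Y_U$.
\item[(c)] With probability at least $0.9$, $\dist(v,\spn A_J)\le\sqrt2\,\|Cv\|$ for all $v$.
\end{enumerate}
\end{lemma}
\begin{proof}
Inversion reverses the semidefinite order, so $\Pi_U(\Sigma)$ is increasing in $\Sigma$. The first $\Sigma'$ is at least $I$, and hence the iterates increase. They are bounded, because $\Pi_U\preceq\tau^{-2}A_UA_U^\top\preceq4q\Delta^2\tau^{-2}I$. Each replacement more than doubles the determinant, which bounds the number of replacements.

At the end, the eigenvalues of $\Sigma^{-1}\Sigma'$ are at least $1$ and their product is at most $2$. Writing $\Pi_U=\Pi_U(\Sigma)$, we get
\begin{equation}\label{fix}
I\preceq\Sigma\preceq\Sigma'=I+\frac\lambda{|\F|}\sum_{U\in\F}\Pi_U\preceq2\Sigma .
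\end{equation}
The first inequality is (a).

For (b), note that $E_U$ lies in the unit ball, so the linear map in Step 3 has norm at most $1$. Rounding coordinates toward zero moves a point of the unit ball of $\R^q$ by at most $\theta$, to a grid point in the ball. There are at most $(3\sqrt q/\theta)^q\le\nu$ such grid points. It remains to check (\ref{spread}). We have
\[
\max_{v\in E_U}\langle v,z\rangle^2=z^\top C\Pi_UC^\top z .
\]
By (\ref{fix}) and $C\Sigma C^\top=I$, the average of this quantity over $U$ is at most $2/\lambda=\theta t_0^2$ when $\|z\|\le1$. Markov's inequality gives (\ref{spread}).

For (c), the last display and the inclusion of $E_U$ in the unit ball give $\Pi_U\preceq\Sigma\preceq\Sigma'$. Thus $X_U=\lambda\,\Sigma'^{-1/2}\Pi_U\Sigma'^{-1/2}$ has rank at most $q$ and operator norm at most $\lambda$. The average of the $s$ sampled matrices $X_{U_i}$ differs from its mean by at most $q\lambda^2/s\le1/40$ in expected squared Frobenius norm. With probability at least $0.9$, the difference therefore has operator norm at most $1/2$. In that case
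\[
\tilde\Sigma:=I+\frac\lambda s\sum_{i=1}^s\Pi_{U_i}\succeq\tfrac12\Sigma'\succeq\tfrac12\Sigma .
\]
The matrix $\tilde\Sigma$ preserves $\spn A_J$ and is the identity on its orthogonal complement. Hence
\[
\dist(v,\spn A_J)^2\le v^\top\tilde\Sigma^{-1}v\le2v^\top\Sigma^{-1}v=2\|Cv\|^2 .\qedhere
\]
\end{proof}

The two halves of a sparse vector may have huge images that almost cancel. Algorithm 2 finds supports on which the vector splits without such cancellation.

\begin{lemma}\label{split}
Suppose that the columns of $A$ have norm at most $2\Delta$. Fix a $k$-sparse $x\ne0$ and put $\rho=\|Ax\|+\tau\|x\|$. Run Algorithm 2 on all $q$-sets. With probability at least $1/2$, we can write $x=x'+x''$, where each of $x'$ and $x''$ is supported in a listed set and
\[
\|Ax'\|,\ \|Ax''\|\le2\rho/\theta .
\]
\end{lemma}
\begin{proof}
Write $x=x_1+x_2$, where the supports of $x_1,x_2$ are disjoint and lie in $q$-sets $U_1,U_2$. We prove the assertion for Split$(\F)$, for every family $\F$ containing $U_1$ and $U_2$, by induction on $|\F|$. Let $C$ be the matrix computed for $\F$, and put
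\[
y_1=CAx_1,\qquad y_2=-CAx_2 .
\]
By Lemma \ref{scale}(a), $\|y_1-y_2\|\le\rho$.

First suppose that $\|y_1\|<\rho/\theta$. By Lemma \ref{scale}(c), with probability at least $0.9$ there is a vector $c$ supported in $J$ with $\|A(x_1-c)\|\le\sqrt2\rho/\theta$. Take $x'=x_1-c$ and $x''=x_2+c$. Their supports lie in the listed sets $U_1\cup J$ and $U_2\cup J$. Also $\|Ax''\|\le\|Ax'\|+\rho\le2\rho/\theta$.

Now suppose that $\|y_1\|\ge\rho/\theta$. For $i=1,2$,
\[
\|y_i\|^2+\tau^2\|x_i\|^2\le\big((1+\theta)^2+\theta^2\big)\|y_1\|^2\le4\|y_1\|^2 ,
\]
so $y_i/(2\|y_1\|)\in E_{U_i}$. The first of these two points has norm $1/2$, and the second is within $\theta/2$ of it. By Lemma \ref{scale}(b), there are $w_i\in Y_{U_i}$ with $\|w_1-w_2\|\le3\theta$.

By Lemma \ref{hash}, each of the three runs returns, with probability at least $1/2$, a bucket containing $U_1$ and $U_2$. Every bucket is strictly smaller than $\F$; in particular, the present case cannot occur when $|\F|=1$. By induction, the call on such a bucket succeeds with probability at least $1/2$. The three runs are independent, so the probability of success is at least $1-(3/4)^3>1/2$.
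\end{proof}

\subsection{The Convergence Rate of Algorithm 1}
One successful iteration brings the residual within a factor $D$ of the optimum, however small the optimum is. Further iterations give linear convergence.

\begin{theorem}\label{step}
Suppose that an iteration of Algorithm 1 starts with $\|r\|^2>(1+\eta)\OPT^2$. Conditionally on the past, with probability at least $0.4$ the new residual $r^+$ satisfies
\begin{equation}\label{rate}
\|r^+\|\le D\cdot\OPT,\qquad \|r^+\|^2-\OPT^2\le(1-D^{-2})\big(\|r\|^2-\OPT^2\big).
\end{equation}
\end{theorem}
\begin{proof}
Put $\Phi'=(I-P_T)\Phi$. For every $u$ we have the orthogonal decomposition
\begin{equation}\label{dec}
\Phi'u=(a^\top u)\frac r{\|r\|}+\Psi u .
\end{equation}
Let $S$ be an optimal support in (\ref{CS}), and let $p$ be the projection of $r$ onto $\spn\Phi'_S$. Put $\omega=\|r-p\|$ and $g=\|p\|^2$. Then
\[
\omega=\dist(b,\spn\Phi_{T\cup S})\le\OPT,\qquad g=\|r\|^2-\omega^2\ge\eta\|r\|^2/2 .
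\]
Write $p=\Phi'z$ using linearly independent columns of $\Phi'_S$. By (A), each of these columns is at distance at least $1/\Delta$ from the span of the others. Thus $|z_i|\le\Delta\sqrt g$. Since $a^\top z=g/\|r\|$, the $k$-sparse vector $x=\|r\|z/g$ satisfies
\[
a^\top x=1,\qquad\|\Psi x\|=\omega/\sqrt g,\qquad\|x\|\le\Delta\sqrt{2k/\eta}.
\]

On a fixed subspace of dimension at most $L_0$, the singular values of $G$ lie within $\sqrt{L_0/d}+t$ of $1$, except with probability $2e^{-dt^2/2}$ \cite{DS}. Take $t=1/4$ and a union bound over at most $n^{L_0}$ supports. With probability at least $0.9$,
\begin{equation}\label{JL}
\tfrac12\|\Psi u\|\le\|Au\|\le2\|\Psi u\|\qquad\text{for all $L_0$-sparse }u .
\end{equation}
When (\ref{JL}) holds, the iteration is not skipped. So with probability at least $0.45$, both (\ref{JL}) and the conclusion of Lemma \ref{split} for $x$ hold. Assume this.

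Since $a^\top x'+a^\top x''=1$, one of the two terms is at least $1/2$. Normalizing that vector shows that the minimum in Step 4 is at most $4\rho/\theta$. By (\ref{JL}) and the choice of $\tau$, the chosen set $V$ supports a vector $u$ with $a^\top u=1$ and
\[
\|\Psi u\|\le\frac{8\rho}\theta\le\frac8\theta\Big(\frac{2\omega}{\sqrt g}+\tau\Delta\sqrt{2k/\eta}\Big)<\frac{16\,\omega}{\theta\sqrt g}+\frac1{\Delta^2}.
\]
The new residual is no longer than the distance from $r$ to the line through $\Phi'u$. By (\ref{dec}),
\[
\|r^+\|^2\le\|r\|^2\,\frac{\|\Psi u\|^2}{1+\|\Psi u\|^2}.
\]

If $\omega=0$, this gives $\|r^+\|<\|r\|/\Delta^2\le1/\Delta$. Then $r^+=0$ by (A), and (\ref{rate}) holds.

If $\omega>0$, then (A) gives $\omega/\sqrt g\ge\Delta^{-2}$. Hence $\|\Psi u\|\le D\omega/\sqrt g$, and
\[
\|r^+\|^2\le\|r\|^2\frac{D^2\omega^2}{g+D^2\omega^2}.
\]
The denominator lies between $\|r\|^2$ and $D^2\|r\|^2$. The lower bound gives $\|r^+\|\le D\omega$. The upper bound gives $\|r\|^2-\|r^+\|^2\ge g/D^2$. Since $\omega\le\OPT$ and $g\ge\|r\|^2-\OPT^2$, we obtain (\ref{rate}).
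\end{proof}

\begin{theorem}\label{main}
For all $\Phi$ and $b$, and any $\Delta$ satisfying {\rm(A)}, Algorithm 1 returns a vector $\hat x$ with $\|\hat x\|_0\le L=\Lambda^{O(1)}\log(2/\eta)$. With probability at least $0.9$,
\[
\|b-\Phi\hat x\|^2\le(1+\eta)\min_{\|x\|_0\le k}\|b-\Phi x\|^2 .
\]
\end{theorem}
\begin{proof}
The residual never increases. Call an iteration successful if (\ref{rate}) holds or if the desired bound has already been reached. By Theorem \ref{step}, the number of successes dominates a binomial variable with parameters $N$ and $0.4$. By Chebyshev's inequality, it is at least $N/25$ with probability at least $0.9$.

Suppose that this happens and the desired bound is never reached. After the first success, $\|r\|^2-\OPT^2\le D^2\OPT^2$. There are at least $D^2\log(D^2/\eta)$ further successes, and each multiplies this bound by $1-D^{-2}$. At the end $\|r\|^2-\OPT^2\le\eta\,\OPT^2$, a contradiction.
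\end{proof}

\subsection{Signal Recovery in the Noiseless Setting}
Because the guarantee is multiplicative, exact recovery needs only linear independence.

\begin{theorem}\label{exact}
Take $\eta=1$, so that $L=\Lambda^{O(1)}$. Suppose that $\spark(\Phi)>L+k$ and $b=\Phi x$ with $\|x\|_0\le k$. Then Algorithm 1 returns $\hat x=x$ with probability at least $0.9$.
\end{theorem}
\begin{proof}
Here $\OPT=0$, so Theorem \ref{main} gives $\Phi(\hat x-x)=0$. The vector $\hat x-x$ has at most $L+k$ nonzero entries, and therefore vanishes.
\end{proof}

The probability refers only to the random choices of the algorithm. Success can be checked by computing the residual, so repetition recovers every $k$-sparse signal.

\subsection{Signal Recovery in the Noisy Setting}
Let $d_i$ be the least distance from $\phi_i$ to the span of at most $L+k$ other columns.

\begin{theorem}\label{noisy}
Let $b=\Phi x+e$, where $x$ has support $S$ and $|S|=k$. With probability at least $0.9$, the output of Algorithm 1 has both of the following properties.
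\begin{enumerate}
\item[(a)] If $|x_i|d_i>3\|e\|$ for every $i\in S$, then $S\subset T$, and $S$ is the unique best $k$-tuple for $b$. It is thus found by searching the $k$-subsets of $T$.
\item[(b)] With no condition on $\Phi$ or on the amplitudes,
\[
\|\Phi(\hat x-x)\|^2\le4\max_{|V|\le L+k}\|P_Ve\|^2+2\eta\|e\|^2 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Assume the conclusion of Theorem \ref{main}, so that $\|b-\Phi\hat x\|^2\le(1+\eta)\|e\|^2$.

For (a), let $z$ be any $L$-sparse vector with $\|b-\Phi z\|\le\sqrt2\|e\|$. Then $\|\Phi(x-z)\|\le3\|e\|$. If $z_i=0$ for some $i\in S$, then $\|\Phi(x-z)\|\ge|x_i|d_i$, which is impossible. Thus $S\subset\supp z$. Apply this to $\hat x$ and to each minimizer of (\ref{CS}).

For (b), put $h=\Phi(\hat x-x)$. The inequality $\|e-h\|^2\le(1+\eta)\|e\|^2$ gives
\[
\|h\|^2\le2\langle P_{T\cup S}e,h\rangle+\eta\|e\|^2\le\tfrac12\|h\|^2+2\|P_{T\cup S}e\|^2+\eta\|e\|^2 .\qedhere
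\]
\end{proof}

\begin{remark}\rm
Let $e\sim\mathcal N(0,\sigma^2I)$ and $\eta=1/m$. The $\chi^2$ tail bound and a union bound over $V$ turn (b) into
\[
\|\Phi(\hat x-x)\|^2\le\Lambda^{O(1)}\sigma^2\log n\,\log(2m)
\]
with probability at least $0.8$. For fixed $k$ and $\epsilon$, this is within a factor $O(\log 2m)$ of the usual bound $O(\sigma^2k\log n)$ for exhaustive search. It holds for every matrix and every signal strength.
\end{remark}

\section{Computational Complexity}
\subsection{Computational Complexity of Algorithm 1}
\begin{theorem}\label{time}
The number of operations used by Algorithm 1 is always bounded by {\rm(\ref{cost})}.
\end{theorem}
\begin{proof}
There are $N=\Lambda^{O(1)}\log(2/\eta)$ iterations. In each, Steps 1, 2 and 5 take $L^{O(1)}mn\log n$ operations.

Consider the recursion tree of Algorithm 2. Its root family has at most $n^q$ members. By Lemma \ref{hash}(a), applied to each of the three runs, the sum of $|\F|^{1+3\delta}$ over a level is at most half the sum over the previous level. Thus
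\[
\sum_{\text{all calls}}|\F|\le\sum_{\text{all calls}}|\F|^{1+3\delta}\le2n^{(1+3\delta)q}.
\]

Now consider one call. Each computation of $\Sigma'$ costs $O(d^3|\F|)$, and by Lemma \ref{scale} there are $O(d\log(\lambda q\Delta/\tau))$ of them. Discretizing and hashing cost $\theta^{-O(q/\delta)}d|\F|$. The call lists $|\F|$ sets. Each is evaluated in Step 4 of Algorithm 1 by linear algebra, at a cost of $O(d^3)$. So the total cost per member of $\F$ is at most $\Lambda^{O(k/\epsilon)}\log^4n\,\log(\Delta/\eta)$.

Finally, $\log^4n\le(4/\delta)^4n^\delta$ and $(1+3\delta)q+\delta\le(1+\epsilon)q$.
\end{proof}

For fixed $k$, replacing $\epsilon$ by $\epsilon/k$ gives the exponent $\lceil k/2\rceil+\epsilon$. For fixed $\epsilon$, we have $\Lambda=k^{O(\log k)}$. The factor $\Lambda^{O(k/\epsilon)}$ is then at most $n^{\epsilon q}$ whenever $k\le\exp(c\sqrt{\log n})$, for a suitable $c=c(\epsilon)>0$. After halving $\epsilon$, the exponent $(1+\epsilon)\lceil k/2\rceil$ therefore holds throughout this range.

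\subsection{Two Remarks on the Exponent}
\begin{remark}\rm
There is a gain even under the minimal condition $\spark(\Phi)>2k$. Fix a large $k$, let $b=\Phi x$ with $x$ supported in a $k$-set $S$, and let (A) hold for spans of up to $2k$ columns. Take $\epsilon=1/2$ and $\eta=1$. Let $k'$ be the largest even sparsity whose value of $L$ is at most $k$. Then $\exp(c\sqrt{\log k})\le k'\le k$ for an absolute $c>0$.

For each set $F$ of $k-k'$ columns, run Algorithm 1 with sparsity $k'$ on $(I-P_F)\Phi$ and $(I-P_F)b$. Solve the least squares problem on $F\cup T$, and accept the solution if it is exact and $k$-sparse. Only $x$ can be accepted. If $F\subset S$, then $|F\cup T\cup S|\le2k$, so $x$ is accepted with probability at least $0.9$. The total cost is $O_k(mn^{k-k'/4}\log\Delta)$. The saving in the exponent tends to infinity with $k$.
\end{remark}

\begin{remark}\rm
Any algorithm for the task of Theorem \ref{exact} also solves a planted $k$-SUM problem. Fix $k$ and $L$, put $m=2(L+k)+1$, and let $p\in[n,2n]$ be prime. Draw the columns uniformly from $\{0,\dots,p-1\}^m$. A given set of $L+k$ columns is dependent modulo $p$ with probability at most $p^{L+k-m}$. Hence $\spark(\Phi)>L+k$ with probability at least $1-1/p$.

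Given the sum of $k$ unknown columns modulo $p$, there are at most $k^m=O(1)$ candidates for their integer sum, and we can try each as $b$. So an exponent below $\lceil k/2\rceil$ in Theorem \ref{exact} would beat meet-in-the-middle for this problem too, although all its amplitudes equal $1$. We do not claim an unconditional lower bound.
\end{remark}

\section{Discussions and Future Research}
For fixed $k$, unknown real amplitudes, noise and bad conditioning add only an arbitrarily small amount to the meet-in-the-middle exponent, provided that a bounded number of extra columns is allowed. The result is theoretical. The constants are far too large for practical use, and no numerical experiments were carried out.

The main question left open is the size of $L$. Our bound is $k^{O(\log k)}$ because the hashing procedure has $O(\log k)$ rounds and loses a factor $O(k)$ in each. It would be interesting to reach $L=k^{O(1)}$, or even $L=O(k)$. A related question is whether $\spark(\Phi)>2k$ alone permits recovery in time $n^{(1-c)k}$.

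The factor $\log\Delta$ comes only from the rescaling iteration, and one may ask whether it can be removed. Finally, the algorithm stores all $\lceil k/2\rceil$-subsets. We do not know whether the same running time is possible with much less memory.

\section{Appendix A: Proof of Lemma \ref{hash}}
Hashing all the vectors directly would copy each $U$ up to $\nu$ times, while (\ref{spread}) only promises buckets of relative size about $\theta$. Since $\nu=\theta^{-2q}$, this would lose far more than it gains. We therefore first remove, in $\ell$ rounds, the vectors that are correlated with many members of $\F$.

We use the following fact \cite{AK}. A finite set $Y$ of rank at most $q$ contains a \emph{2-barycentric spanner}: a set of at most $q$ vectors such that every element of $Y$ is a combination of them with coefficients in $[-2,2]$. One can be found by $q^{O(1)}$ linear optimizations over $Y$.

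For $0\le i\le\ell$, put
\[
p_i=\theta^{(1+\delta)^i},\qquad s_i=\lceil p_i^{-1-2\delta}\rceil,\qquad\text{and put}\quad h=\lceil3\log(1/p_\ell)\rceil .
\]
The procedure maintains sets $Y^i_U$, starting from $Y_U^0=Y_U$. We write
\[
\mathcal N_i(z)=\{U\in\F:\ |\langle v,z\rangle|\ge t_i\text{ for some }v\in Y_U^i\}.
\]

\hr\textbf{Algorithm 3:} Hashing
\hr\textbf{For} $i=0,\dots,\ell-1$:
\begin{enumerate}
\item Draw $s_i$ independent uniform members $U$ of $\F$. Let $Z_i$ be the union of 2-barycentric spanners of their sets $Y_U^i$.
\item For each $z\in Z_i$, return the bucket $\mathcal N_i(z)$ if its size is at most $p_iM$.
\item For every $U\in\F$, put $Y_U^{i+1}=\{v\in Y_U^i:\ |\langle v,z\rangle|<2t_i\text{ for all }z\in Z_i\}$.
\end{enumerate}
\textbf{Last stage:} Draw $h$ independent standard Gaussian vectors. Give each vector the pattern of signs of its inner products with them. For each pattern that occurs, form the bucket of all $U$ such that $Y_U^\ell$ contains a vector with that pattern. Return the bucket if its size is at most $20\nu p_\ell M$.
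\hr

\begin{proof}[Proof of Lemma \ref{hash}]
The definitions of the parameters and Bernoulli's inequality give
\begin{equation}\label{par}
\frac{2q}\delta\le(1+\delta)^\ell\le\frac{3q}\delta,\qquad \ell\le\frac{3q}{\delta^2},\qquad\theta^{-\delta}\ge\Big(\frac{20q}\delta\Big)^2,\qquad3\theta\le t_0 .
\end{equation}
In particular, $\nu$, $h$ and all $s_i$ are at most $\theta^{-O(q/\delta)}$. Each vector is compared with at most $h+q\sum_is_i$ others, and the sign patterns can be grouped by radix sort. This proves the bound on the number of operations.

\emph{Proof of (a).} Round $i$ returns at most $qs_i$ buckets, each of relative size at most $p_i$. It contributes at most $qs_ip_i^{1+3\delta}\le2q\theta^\delta$ to the sum. By (\ref{par}), all rounds together contribute at most $6/400$.

In the last stage, each $U$ lies in at most $\nu$ buckets. Since $3\delta\le1$ and $p_\ell^{3\delta}\le\theta^{6q}$, this stage contributes at most
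\[
\nu(20\nu p_\ell)^{3\delta}\le20\nu^2\theta^{6q}\le20\theta^2 .
\]
The total is less than $1/6$.

\emph{Proof of (b).} Call $v\in Y_U$ \emph{heavy at time $i$} if $v\in Y_U^i$ and $|\mathcal N_i(v)|>p_iM$. By (\ref{spread}), nothing is heavy at time $0$. We claim that for fixed $U$ and $v\in Y_U$,
\begin{equation}\label{heavy}
\Pr(v\text{ is heavy at time }i+1)\le\exp(-p_i^{-\delta}).
\end{equation}
Condition on the rounds before round $i$, and let
\[
\mathcal H=\{U':\ |\langle v',v\rangle|\ge t_{i+1}\text{ for some }v'\in Y^i_{U'}\}\supset\mathcal N_{i+1}(v).
\]
If $|\mathcal H|\le p_{i+1}M$, then $v$ cannot be heavy at time $i+1$. Otherwise, round $i$ draws some $U'\in\mathcal H$, except with probability at most $\exp(-s_ip_{i+1})\le\exp(-p_i^{-\delta})$. Expand the corresponding $v'$ in the spanner of $Y^i_{U'}$. Some $z$ in this spanner has $|\langle z,v\rangle|\ge t_{i+1}/(2q)=2t_i$, so $v\notin Y_U^{i+1}$. This proves (\ref{heavy}).

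Let $\mathcal E$ be the event that $w_1$ is heavy at time $\ell$, or that some member drawn in a round $i$ has a vector that is heavy at time $i$. The draws in each round are independent of the earlier rounds. Hence
\[
\Pr(\mathcal E)\le\sum_{i=0}^{\ell-1}\nu s_{i+1}\exp(-p_i^{-\delta}).
\]
Put $u=p_i^{-\delta}$, so that $u\ge(20q/\delta)^2$. Since $(1+\delta)(1+2\delta)\le2$ and $\log u\le\sqrt u$,
\[
\nu s_{i+1}\le2p_i^{-2q-2}\le2u^{4q/\delta}\le2e^{u/2}.
\]
Each term of the sum is thus at most $2e^{-u/2}\le4/u$. By (\ref{par}), $\Pr(\mathcal E)\le0.03$. From now on, condition on an outcome of the $\ell$ rounds that lies outside $\mathcal E$.

Suppose that $w_1$ or $w_2$ is removed, and let $i$ be the first round in which this happens. Both vectors are present at the start of that round. Some $z\in Z_i$ has inner product at least $2t_i$ in absolute value with one of them, and hence at least $2t_i-3\theta\ge t_i$ with the other. Thus $U_1,U_2\in\mathcal N_i(z)$. The vector $z$ is not heavy at time $i$, so this bucket is returned.

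Suppose instead that both vectors reach the last stage. A Gaussian vector gives different signs to two vectors at angle $\alpha$ with probability $\alpha/\pi$. After normalization, $w_1$ and $w_2$ are at distance at most $18\theta$, so their angle is at most $9\pi\theta$. By (\ref{par}), their patterns differ with probability at most
\[
9\theta h\le90(q/\delta)\,\theta\log(1/\theta)\le90(q/\delta)\sqrt\theta\le0.1 .
\]

It remains to bound the size of the bucket of $w_1$. Since $w_1$ is not heavy, $|\mathcal N_\ell(w_1)|\le p_\ell M$. If $U\notin\mathcal N_\ell(w_1)$ and $v\in Y_U^\ell$, then $|\langle v,w_1\rangle|<1/20$. Both norms are at least $1/3$, so the angle between $v$ and $w_1$ exceeds $\pi/3$. Their patterns therefore agree with probability at most $(2/3)^h\le p_\ell$. The expected size of the bucket is at most $(1+\nu)p_\ell M\le2\nu p_\ell M$. By Markov's inequality, it is too large to be returned with probability at most $0.1$.

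Altogether, the probability that no returned bucket contains both $U_1$ and $U_2$ is at most $0.03+0.1+0.1<1/2$.
\end{proof}

\end{document}
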